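# Safe specification search in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a randomized experiment can be shown to an analyst who is then free to choose its regression adjustment. For Gaussian data, Wager, Du, Taylor and Tibshirani observed that it is enough to hide the arm means. This protection fails for other distributions, and we show that randomization alone provides a substitute. With $n$ units, $p$ covariates, and arbitrary covariate values and potential outcomes, a curator can release all but about $\sqrt{np}$ of the raw, unblinded records so that every linear adjustment chosen from them gives an exactly unbiased full-sample estimate. After a second thinning step, the usual confidence interval is asymptotically valid conditionally on what the analyst saw, under moment and leverage conditions. The number $\sqrt{np}$ is optimal up to logarithms. Finally, we characterize all classes of adjustments, linear or not, that can be searched safely using almost all of the data.

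## 1 Introduction

Regression adjustment makes randomized experiments more precise, and its theory now extends from least squares with few covariates [13] to many covariates and to machine learning [2, 11, 16, 22]. This theory treats the adjustment as the output of an algorithm fixed in advance. Cross-estimation and leave-one-out methods [1, 22, 23] accept any algorithm, but they rerun it on overlapping subsets and need each run to forget the others. A person who plots the data, tries several models and consults colleagues cannot be rerun in this way.

Wager, Du, Taylor and Tibshirani [22] close their paper with a proposal for such an analyst: hand over the data after centering it within each arm. In a Gaussian linear model the centered data are independent of the arm means, so no specification search can bias the estimate.

Independence of the mean and the residuals characterizes the Gaussian law [17], however, and the proposal is fragile. Suppose that the covariates are independent random signs, unrelated to the outcome, with $p\to\infty$ and $p\le n$. With high probability the centered data reveal the original covariates, and hence the difference $\bar X_1-\bar X_0$ of the arm means. A coefficient vector of length $p^{-1/4}$ in that direction is risk consistent, yet it moves the estimate by order $p^{1/4}$ standard errors.

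Other safeguards have their own limits. Hiding the outcomes does not prevent bias [8]. Hiding the assignments gives exact tests of sharp null hypotheses [19], but under an alternative the outcomes may reveal the assignments. Sample splitting [4] and its design-based refinement [20] tolerate any analyst, but reach full precision only when the analyst's share of the data tends to zero. Data fission divides the information within a parametric family [12], and the reusable holdout answers noisy queries without showing records [7]. Rerandomization mitigates strategic covariate selection, but changes the design [15]. We know of no distribution-free method that lets an unrestricted analyst read most of the records and then applies the analyst's choice to those same records without bias.

This paper gives such a method, which we call *shielding*. A curator withholds about $\sqrt{np}$ units, chosen by a randomized rule that looks at their assignments. The released records are distributed exactly as if units had been dropped independently of the assignments. Even so, given these records, the covariate imbalance of the whole experiment behaves like that of a fresh randomization. Up to a correction that can be made arbitrarily rare, the estimator is the ordinary one.

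We also show that this is close to all that can be done. Any safe protocol must withhold about $\sqrt{np}$ units when leverages are comparable. A class of adjustments can be searched safely with almost all records in view if and only if it is close to a linear space of dimension $o(n)$. In particular, the guarantee of [22] for $p\gg n$ has no distribution-free counterpart of this kind.

Section 3 presents the finite-sample theory, Section 4 treats confidence intervals, and Section 5 gives the characterization and lower bounds. All proofs are in the appendix.

## 2 Setting and notation

Unit $i=1,\dots,n$ has covariates $x_i\in\mathbb R^p$ and potential outcomes $Y_i(0),Y_i(1)$. The covariates may be any fixed dictionary of $1\le p\le n$ features, including an intercept, and $\mathbf X$ is the matrix with rows $x_i$. We call the covariates and potential outcomes together the *table*. Unless stated otherwise, the table is fixed and arbitrary.

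The assignments $W_i$ are independent Bernoulli$(\pi)$ variables for a fixed $\pi\in(0,1)$, and we observe the *records* $(x_i,W_i,Y_i)$ with $Y_i=Y_i(W_i)$. Put
$$\nu=\sqrt{\pi(1-\pi)},\qquad S_i=(W_i-\pi)/\nu,$$
and let $\mu$ be the two-point law of $S_i$, which has mean zero and variance one. The letter $C$ denotes constants that depend only on $\pi$ and, in Theorem 3, on the assumed moment bounds.

The usual adjusted estimator is
$$\hat\tau_0(\beta)=\frac1{n\nu}\sum_{i=1}^nS_i\,(Y_i-x_i\cdot\beta).\tag{1}$$
It is the augmented inverse-propensity estimator with arm-specific coefficients $\beta^{(0)},\beta^{(1)}$, which matter only through $\beta=\pi\beta^{(0)}+(1-\pi)\beta^{(1)}$. Writing $\tau_i=Y_i(1)-Y_i(0)$ and $m_i=\pi Y_i(0)+(1-\pi)Y_i(1)$, we have
$$S_iY_i=\nu\tau_i+S_im_i.\tag{2}$$
Thus (1) is unbiased for $n^{-1}\sum_i\tau_i$ when $\beta$ is fixed. The coefficient enters (1) only through its inner product with the imbalance $\Delta=\sum_iS_ix_i$.

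A *curator* holds all records and releases a view $V$. An *analyst* is any measurable function $\hat\beta$ of $V$ and an independent random seed. Whenever we take moments involving $\hat\beta$, we assume that they exist. For a fixed table, the analyst may know the entire table as well as the curator's algorithm.

## 3 Exact unbiasedness with arbitrary designs

We want $E[\Delta\mid V]=0$. Ordinary subsampling leaves $E[\Delta\mid V]$ equal to the imbalance of the released units, so the withheld units must be chosen to cancel that imbalance on average. For standardized covariates the imbalance has length about $\sqrt{np}$, and a typical unit contributes order one in a given direction. This suggests how many units are needed. The difficulty is to select them without letting the selection reveal $\Delta$.

### 3.1 Shielding

Fix $0<\omega\le\delta\le\delta_0$, where $\delta_0=\min\{e^{-2},1/\|S_1\|_\infty\}$. Let $[g]$ denote $g$ clipped to $[-\delta,\delta]$, and define
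$$\kappa=\frac{\delta^2}{2\log(1/\omega)},\qquad G_t=\sum_{i\le t}x_ix_i^\top,\qquad l_t=x_t^\top G_t^{+}x_t\in[0,1].$$
Let $F(l)=\sqrt l\,\log\{1/(\omega l)\}$, with $F(0)=0$. For a sufficiently large constant $C_0=C_0(\pi)$, choose withholding probabilities that depend only on the covariates and satisfy
$$\min\{1,\;C_0F(l_t)/\delta\}\le\varepsilon_t\le1.\tag{3}$$

The curator first attaches two auxiliary variables to each assignment, independently across units. Given $S_t$, the variable $g_t$ has density $1+S_t[g]$ with respect to $N(0,\kappa)$. Independently, $\alpha_t$ is Laplace with scale $\sqrt{\kappa/(2l_t)}$ with probability $\omega l_t$, and is zero otherwise. Set
$$\xi_t=(S_t,g_t,\alpha_t),\qquad Z_t=S_t+(g_t-[g_t])+\alpha_t.$$

The curator then makes one pass through the data, carrying a secret key $K_t\in\mathbb R^p$ with $K_0=0$. The conditional laws below are computed with $K_{t-1}\sim N(0,\kappa G_{t-1})$ independent of $\xi_t$, which we show to be its true law. For $t=1,\dots,n$:

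1. **Absorb.** Set $H_t=K_{t-1}+Z_tx_t$ and $q_t(s)=P(S_t=s\mid H_t)$.
2. **Release.** Release record $t$ with probability $(1-\varepsilon_t)\mu(S_t)/q_t(S_t)$. Let $R_t$ be the indicator of release.
3. **Refresh.** Draw a new copy $\xi_t'=(S_t',g_t',\alpha_t')$ from the law of $\xi_t$ given $H_t$, let $Z_t'$ be the corresponding value of $Z_t$, and set $K_t=H_t-(Z_t'-g_t')x_t$.

These conditional laws depend on $H_t$ through one linear functional, so each step needs only a rank-one matrix update and low-dimensional integration and sampling. The outcomes are never consulted.

The view $V$ consists of the released records and their indices. When the analyst returns $\hat\beta$, the curator reports
$$\hat\tau(\hat\beta)=\frac1{n\nu}\Big(\sum_{i=1}^nS_iY_i-\tilde\Delta\cdot\hat\beta\Big),\qquad\tilde\Delta=\sum_{i=1}^nZ_ix_i.\tag{4}$$

**Theorem 1.** *For every table, the release probabilities lie in $[0,1]$, and $\tilde\Delta=\Delta$ with probability at least $1-2n\omega$. Moreover:*

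*(a) The view has exactly the law obtained by dropping each unit $t$ with probability $\varepsilon_t$, independently of the assignments and of the other units. If the units are put in uniformly random order and $\varepsilon_t$ is the lower bound in (3), the expected number withheld is at most*
$$\frac C\delta\,\sqrt{np}\,\log\frac n{\omega p}.$$

*(b) For every value of the view,*
$$E[\tilde\Delta\mid V]=0,\qquad(1-C\delta)G_n\preceq\operatorname{Var}[\tilde\Delta\mid V]\preceq(1+C\delta)G_n.$$
*In particular, $E[\hat\tau(\hat\beta)]=n^{-1}\sum_i\tau_i$ for every analyst.*

*(c) For every value of the view and every $b$ with $\mathbf Xb\ne0$, the conditional law of $\tilde\Delta\cdot b/\|\mathbf Xb\|_2$ is within Wasserstein-1 distance $C(\sqrt\delta+\|\mathbf Xb\|_\infty/\|\mathbf Xb\|_2)$ of $N(0,1)$.*

With $\omega=n^{-3}$, the estimators (1) and (4) coincide with probability at least $1-2n^{-2}$. With $\omega=p/n$ and $\delta=\delta_0$, the withheld fraction tends to zero whenever $p=o(n)$.

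The release step is a rejection rule of the kind used to obtain perfect privacy by erasure [24, 25]. Its feasibility rests on an idea from differential privacy: suitable noise keeps the posterior law of each input close to its prior [6, 18]. Maintaining an exactly Gaussian state by one-dimensional moves recalls the discrepancy algorithm of Liu, Sah and Sawhney [14]. The additional idea here is to build the key from the resampled assignments. The key then grows with the sample while adding almost no noise to the estimator.

### 3.2 Precision and prediction risk

Proposition 1 of [22] expresses the variance of the centered estimator, for Gaussian data, as noise plus prediction risk. Shielding gives the same decomposition for any design and any noise distribution.

**Corollary 2.** *Suppose that $Y_i(w)=x_i\cdot\beta^{(w)}+\zeta_i(w)$. Assume that the noise pairs are independent across units and of the assignments, and that each $\zeta_i(w)$ has mean zero and variance $\sigma^2$. Put*
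$$\beta^*=\pi\beta^{(0)}+(1-\pi)\beta^{(1)},\qquad\bar\tau=\bar x\cdot(\beta^{(1)}-\beta^{(0)}),\qquad\mathcal R=\frac1nE\|\mathbf X(\hat\beta-\beta^*)\|_2^2.$$
*Then, for every analyst,*
$$\Big|\,n\nu^2E\big(\hat\tau(\hat\beta)-\bar\tau\big)^2-(\sigma^2+\mathcal R)\Big|\le C\delta\,\mathcal R+\frac{2\omega}{\delta}\,\frac{\|\mathbf X\beta^*\|_2^2}n.$$

For small $\delta$ and $\omega$, the error is small relative to $\mathcal R$ itself. As an illustration, suppose that subject knowledge lets an analyst attain risk $r/j$ from $j$ records, with $1\le r\ll p$. Setting aside a pilot sample of size $j$ gives normalized variance
$$\Big(\sigma^2+\frac rj\Big)\frac n{n-j}\ \ge\ \sigma^2+2\sigma\sqrt{r/n}.$$
If $p\log^2n=o(n)$ and the signal is bounded, shielding gives $\sigma^2+(1+o(1))\,r/n$.

## 4 Confidence intervals after the search

Unbiasedness does not imply coverage. The view in Theorem 1 still shows whether the noise in the outcomes favors the treatment, and an analyst who dislikes the answer could choose a noisy adjustment to get a second chance at significance. In [22] this is prevented by centering the outcomes. We use a small secret exponential tilt, which also works for discrete outcomes.

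Let the rows $(X_i,Y_i(0),Y_i(1))$ of the table now be i.i.d. from a law that may change with $n$. We assume no regression model. Suppose that $\Sigma=E[XX^\top]$ is invertible, write $\|b\|_\Sigma^2=b^\top\Sigma b$, and put
$$\tau=E\tau_i,\qquad\beta^*=\Sigma^{-1}E[X_im_i],\qquad\psi=S(Y-X\cdot\beta^*)-\nu\tau,\qquad\sigma_*^2=E\psi^2.$$
Assume that, for a known $L=L_n$,
$$X^\top\Sigma^{-1}X\le L\ \text{ a.s.},\qquad L\log^6n=o(n),\tag{5}$$
and that $EY(0)^4$, $EY(1)^4$, $E(X\cdot\beta^*)^4$ and $1/\sigma_*$ are bounded. For designs with comparable leverages, $L$ is of order $p$.

Set $t_0=\lceil L\log^4n\rceil$, $k=\lceil\sqrt{t_0n}\rceil$, $M=n-7k$ and $a=(\log n)/\sqrt n$. The curator proceeds as follows.

1. Run shielding with $\delta=(\log n)^{-1/2}$ and $\omega=n^{-3}$. Take $\varepsilon_t$ to be the larger of the lower bound in (3) and $\varepsilon_t^\circ=\min\{1,\sqrt{t_0/t}\}$. Keep the resulting view private.
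2. Use its first $k$ records as a pilot. Regress $S^2Y$ on $X$ by least squares to get $\tilde\beta$, and let $\tilde\psi$ be $S(Y-X\cdot\tilde\beta)$ clipped to $[-\log n,\log n]$.
3. Draw a secret $\theta$ from the symmetric triangular density on $[-a,a]$. Accept each remaining record of the view with probability $\exp(\theta\tilde\psi-a\log n)$.

The analyst receives the list $D$ of the first $M$ accepted records, without indices, or all of them if there are fewer. Let $\hat v$ be the sample variance of $S_i(Y_i-X_i\cdot\hat\beta)$ over all $n$ units.

**Theorem 3.** *Under these assumptions, the following hold.*

*(a) With probability tending to one, $D$ coincides with a sample of size $M=n-O(\sqrt{nL}\log^2n)$ that is i.i.d. given $(\theta,\tilde\beta)$. Its law has density $1+O(n^{-1/2}\log^2n)$ relative to that of $(X,W,Y)$.*

*(b) For every sequence of analysts, $\hat\tau(\hat\beta)$ is exactly unbiased for $\tau$, and*
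$$\frac{\hat v}{\sigma_*^2+\|\hat\beta-\beta^*\|_\Sigma^2}\to_p1.$$
*For any events $\mathcal A_n$ determined by $D$ and the analyst's seed, with $\liminf P(\mathcal A_n)>0$,*
$$\frac{\nu\sqrt n\,\{\hat\tau(\hat\beta)-\tau\}}{\sqrt{\hat v}}\ \Big|\ \mathcal A_n\ \Rightarrow\ N(0,1).$$

The analyst need not be consistent, stable or honest. A poor choice lengthens the interval but does not affect its asymptotic coverage. Coverage also survives a decision, made after reading $D$, about whether to complete the analysis at all. A risk-consistent choice attains the variance of the best linear adjustment, which in a linear model is the variance in Theorem 4 of [22].

## 5 General classes of adjustments

We return to a fixed table and allow nonlinear adjustments. Identify an adjustment with its vector $f\in\mathbb R^n$ of fitted values. Let the analyst choose from a class $\mathcal F\subseteq\{f:\|f\|_2^2\le n\}$ that contains $0$.

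A *protocol* produces a view $V$ and random numbers $\Theta(f)$, $f\in\mathcal F$, and reports $\{\sum_iS_iY_i-\Theta(\hat f)\}/(n\nu)$. The view contains the indexed records of some units and may contain anything else. The other units are *withheld*. We call the protocol *$\eta$-safe* if
$$E\big(\Theta(f)-S\cdot f\big)^2\le\eta^2n\ \text{ for all }f\in\mathcal F,\qquad|E\,\Theta(\hat f)|\le\eta\sqrt n\ \text{ for all analysts }\hat f.\tag{6}$$
The first condition says that a prespecified adjustment gets nearly its usual estimate, so the curator cannot simply ignore the analyst. The second limits the bias to $O(\eta/\sqrt n)$.

**Theorem 4.**

*(a) A sequence of classes $\mathcal F_n$ admits $o(1)$-safe protocols that withhold $o(n)$ units in expectation if and only if there are subspaces $E_n\subseteq\mathbb R^n$ with*
$$\dim E_n=o(n),\qquad\sup_{f\in\mathcal F_n}\operatorname{dist}(f,E_n)^2=o(n).$$

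*(b) Let $\mathcal F$ be the ball of radius $\sqrt n$ in a $p$-dimensional subspace whose projection matrix has diagonal entries at most $\Gamma p/n$. There are $\eta_0(\pi)>0$ and $c(\pi,\Gamma)>0$ such that every $\eta_0$-safe protocol withholds at least $c\sqrt{np/\log(en/p)}$ units in expectation.*

*(c) If $\mathcal F$ contains $f_1,\dots,f_q$ with $q^{-1}\sum_jf_jf_j^\top\succeq\gamma I$, then an $\eta$-safe protocol releases at most $C\eta^{2/3}n/\gamma$ records in expectation.*

The sufficiency in (a) comes from shielding a basis of $E_n$. Thus shielding succeeds for every class for which any protocol does. One example is a class of functions with squared norm at most $r_n=o(n)$ in a reproducing kernel Hilbert space whose kernel is bounded by one. The top $j$ eigenvectors of the kernel matrix approximate this class with squared error at most $r_nn/j$, whatever the dimension of the covariates.

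Part (b) matches Theorem 1, with $\omega=p/n$ and $\delta=\delta_0$, up to a factor of order $\log^{3/2}(n/p)$. Part (c) applies with high probability to the columns of a random sign matrix with $q\ge2n$. There, even the choice of a single covariate is unsafe once a constant fraction of the records is visible. This barrier at accuracy $o(\sqrt n)$ is akin to the reconstruction barrier of Dinur and Nissim [5].

## 6 Discussion

Prespecification is commonly regarded as the price of a credible regression adjustment. Our results show that it is enough to prespecify the outcome and a dictionary of features, whose size can be nearly linear in $n$. The choice of variables, penalty and tuning can then be left to someone who has read nearly all the unblinded data.

The results have limits. For $p=o(n)$, prespecified algorithms can already attain the optimal first-order variance. The gain from shielding lies in the analyst's freedom and in the excess-variance term of Corollary 2. The curator must be trusted, and the analyst must not obtain the withheld assignments from another source. We have not optimized constants or logarithms, and we make no claim about the sample sizes at which the stated tuning is practical. Complete and stratified randomization remain open, as do conditional confidence intervals when $p$ is proportional to $n$.

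## Appendix A: Proofs

### A.1 Proof of Theorem 1

Because $ES_t=0$, the marginal law of $g_t$ is $N(0,\kappa)$, and $P(S_t=s\mid g_t)=\mu(s)(1+s[g_t])$. Hence
$$E[S_t\mid g_t]=[g_t],\qquad\operatorname{Var}[S_t\mid g_t]=1+[g_t]\,ES_t^3-[g_t]^2.$$
Gaussian tail bounds give $P(|g_t|>\delta)\le\omega$ and $E(g_t-[g_t])^2\le\kappa\omega$. Also $E\alpha_t^2\le\kappa\omega$. Therefore
$$E[Z_t\mid g_t]=g_t,\qquad|\operatorname{Var}[Z_t\mid g_t]-1|\le C\delta,\tag{7}$$
$$P(Z_t\ne S_t)\le2\omega,\qquad E(Z_t-S_t)=0,\qquad E(Z_t-S_t)^2\le\omega.\tag{8}$$
In particular, $P(\tilde\Delta\ne\Delta)\le2n\omega$. The next lemma explains the role of $\alpha_t$.

**Lemma 5.** *Let $N$ be centered Gaussian with variance at least $\sigma^2$. Independently, let $\alpha$ be Laplace with scale $\sigma$ with probability $r\in(0,e^{-2}]$, and zero otherwise. Then the log-density of $N+\alpha$ is Lipschitz with constant $C\sqrt{\log(1/r)}/\sigma$.*

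*Proof.* A bound $f(y+h)\le e^{\lambda|h|}f(y)$ is preserved by convolution, so after scaling we may take $\operatorname{Var}N=\sigma^2=1$. The density is $f=(1-r)\phi+rf_1$, where $\phi$ is the standard normal density and $f_1(y)=\frac12Ee^{-|y-N|}$. We have $|f_1'|\le f_1$, and Jensen's inequality gives $f_1(y)\ge e^{-|y|}/5$. Thus
$$|f'(y)|/f(y)\le1+\min\{|y|,\ 5|y|\phi(y)e^{|y|}/r\}.$$
For $|y|\ge8$, the second entry of the minimum is at most $e^{-y^2/4}/r$. The minimum is therefore at most $\max\{8,2\sqrt{\log(1/r)}\}$. ∎

**Step 1: the law of the key.** The evolution of the key does not involve the $R_t$. Suppose that $K_{t-1}\sim N(0,\kappa G_{t-1})$; it is independent of $\xi_t$. By construction, $(H_t,\xi_t')$ has the same law as $(H_t,\xi_t)$. Hence $K_t'=H_t-Z_t'x_t$ is $N(0,\kappa G_{t-1})$ and independent of $\xi_t'$. It follows that $K_t=K_t'+g_t'x_t\sim N(0,\kappa G_t)$, which closes the induction. It also follows that
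$$\text{the law of }\xi_t'\text{ given }(g_t',K_t)\text{ is its law given }g_t'.\tag{9}$$

**Step 2: the release probabilities.** We claim that $q_t(s)\ge(1-\varepsilon_t)\mu(s)$ for both values of $s$. This is trivial if $\varepsilon_t=1$ or $x_t=0$. Otherwise (3) forces $l_t\le1/2$. Then $x_t$ lies in the range of $G_{t-1}$, and
$$\ell:=x_t^\top G_{t-1}^+x_t=l_t/(1-l_t)\le2l_t.$$
Write $K_{t-1}=K^\perp+Nx_t$ with $N=x_t^\top G_{t-1}^+K_{t-1}/\ell$. The variable $N$ is $N(0,\kappa/\ell)$ and independent of $K^\perp$. Observing $H_t$ is equivalent to observing $K^\perp$ and $N+Z_t$.

Let $f$ be the density of $N+\alpha_t$. Lemma 5, with $\sigma^2=\kappa/(2l_t)$ and $r=\omega l_t$, shows that $\log f$ is $\lambda$-Lipschitz with
$$\lambda\le CF(l_t)/\delta\le(C/C_0)\,\varepsilon_t.$$
Here $C$ does not depend on $C_0$, so we may assume $\lambda\le1$.

Put $Q=S_t+g_t-[g_t]$. Given $S_t=s$, the density of $N+Z_t$ is $f_s(y)=E[f(y-Q)\mid S_t=s]$. The conditional density of $g_t$ is at most twice its marginal density, so $E[e^{2|Q|}\mid S_t]\le C$. Consequently, for all $y$,
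$$1-C\lambda\le E[e^{-\lambda|Q|}\mid S_t=s]\le\frac{f_s(y)}{f(y)}\le E[e^{\lambda|Q|}\mid S_t=s]\le1+C\lambda.$$
Bayes' rule gives $q_t(s)/\mu(s)\ge1-2C\lambda$, and this is at least $1-\varepsilon_t$ once $C_0$ is large.

**Step 3: independence.** Let $A_t=R_tS_t$. Since $S_t\ne0$ and the table is fixed, $V$ is equivalent to $(A_1,\dots,A_n)$. For each atom $s$ of $\mu$,
$$P(A_t=s\mid H_t)=q_t(s)\cdot\frac{(1-\varepsilon_t)\mu(s)}{q_t(s)}=(1-\varepsilon_t)\mu(s).\tag{10}$$
So $A_t$ is independent of $H_t$.

Suppose inductively that $A_{<t}$ is independent of $K_{t-1}$. The pair $(H_t,A_t)$ is generated from $K_{t-1}$ and fresh randomness, so $A_{<t}$, $A_t$ and $H_t$ are mutually independent. The variables $\xi_t'$ and $K_t$, and all variables of later steps, are generated from $H_t$ and fresh randomness. Therefore
$$A_{\le t}\text{ is independent of }(\xi_t',\ K_t,\ \text{all variables of steps }t+1,\dots,n).\tag{11}$$
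This closes the induction. The $A_t$ are thus independent with the laws in (10), which is the first claim of (a).

For the second claim, note that the leverages of $t$ vectors sum to their rank. A random order therefore gives $El_t\le\min\{1,p/t\}$. The function $F$ is increasing and concave on $[0,1]$ because $\omega\le e^{-2}$. By Jensen's inequality,
$$\sum_tE\varepsilon_t\le\frac{C_0}\delta\sum_t\sqrt{\frac pt}\,\log\frac n{\omega p}\le\frac{2C_0}\delta\sqrt{np}\,\log\frac n{\omega p}.$$

**Step 4: a reverse martingale.** Summing $K_t-K_{t-1}=(Z_t-Z_t'+g_t')x_t$ over $t$ gives
$$\tilde\Delta=K_n+\sum_{t=1}^n(Z_t'-g_t')\,x_t.\tag{12}$$
Let $\mathcal G_t$ be generated by $V$, $g_t'$, $K_t$ and all variables of steps $t+1,\dots,n$. Consider the law of $\xi_t'$ given $\mathcal G_t$. By (11) we may drop $A_{\le t}$ from the conditioning. We may then drop the later steps, since they are generated from $K_t$ and fresh randomness. By (9), what remains is the law of $\xi_t'$ given $g_t'$. Hence (7) yields
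$$E[Z_t'-g_t'\mid\mathcal G_t]=0,\qquad\big|E[(Z_t'-g_t')^2\mid\mathcal G_t]-1\big|\le C\delta.$$

Now $V$, $K_n$ and the summands of (12) with index above $t$ are all $\mathcal G_t$-measurable. The terms of (12) are therefore uncorrelated given $V$. Moreover, $K_n\sim N(0,\kappa G_n)$ is independent of $V$ by (11). Since $\kappa\le\delta$, this proves the two conditional moment statements in (b). Unbiasedness follows from (2) and (4).

**Step 5: normal approximation.** The law of $S_t'$ given $g_t'$ is within total variation distance $C\delta$ of $\mu$. Using an independent uniform variable, construct $S_t''$ that has law $\mu$ given $g_t'$ and satisfies $P(S_t''\ne S_t'\mid g_t')\le C\delta$. Add the uniforms with index above $t$ to $\mathcal G_t$.

Then $S_t''$ has law $\mu$ given $\mathcal G_t$, so the $S_t''$ are i.i.d. and independent of $V$. Given $\mathcal G_t$, the variable $Z_t'-g_t'-S_t''$ has mean zero and second moment at most $C\delta$. By (12),
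$$E\Big[\Big(\tilde\Delta\cdot b-\sum_tS_t''\,x_t\cdot b\Big)^2\,\Big|\,V\Big]\le C\delta\,\|\mathbf Xb\|_2^2.$$
A sum of independent centered variables with total variance one is within Wasserstein distance of $N(0,1)$ at most a constant times the sum of their absolute third moments [3]. Applying this to $\sum_tS_t''\,x_t\cdot b/\|\mathbf Xb\|_2$ proves (c). ∎

### A.2 Proof of Corollary 2

Applying (2) to the linear parts of the outcomes gives $n\nu(\hat\tau-\bar\tau)=T_1-T_2-T_3$, where
$$T_1=\sum_iS_i\zeta_i(W_i),\qquad T_2=\tilde\Delta\cdot(\hat\beta-\beta^*),\qquad T_3=\sum_i(Z_i-S_i)\,x_i\cdot\beta^*.$$
We have $ET_1^2=n\sigma^2$. Theorem 1(b) gives $|ET_2^2-n\mathcal R|\le C\delta n\mathcal R$, and (8) gives $ET_3^2\le\omega\|\mathbf X\beta^*\|_2^2$. Shielding ignores the outcomes, so $ET_1T_3=0$.

Split $T_1$ into its released and withheld parts. The released part is a function of $V$ and the table, so it is uncorrelated with $T_2$ by Theorem 1(b). The withheld part has mean zero given the assignments, the curator's variables, the seed and the released outcomes, and these determine $T_2$. Thus $ET_1T_2=0$. The bound $2|ET_2T_3|\le\delta ET_2^2+ET_3^2/\delta$ finishes the proof. ∎

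### A.3 Proof of Theorem 3

The list $D$ is a function of the shielded view $V$ and independent randomness. Unbiasedness therefore follows from Theorem 1, applied conditionally on the table. Below, $n$ is large, $\kappa=1/(6\log^2n)$, $p\le L$ and $k=o(n)$.

We use the matrix Chernoff bound [21]. If $u_1,u_2,\ldots\in\mathbb R^p$ are i.i.d. with $Eu_iu_i^\top=I$ and $\|u_i\|^2\le L'$, then for $0<\eta<1$,
$$P\Big(\Big\|t^{-1}\sum_{i\le t}u_iu_i^\top-I\Big\|_{\rm op}>\eta\Big)\le2p\,e^{-\eta^2t/(3L')}.\tag{13}$$
Let $\mathcal E_t=\{G_{t-1}\succeq(t-1)\Sigma/2\}$ and $\mathcal E=\bigcap_{t_0<t\le n}\mathcal E_t$. By (13), $P(\mathcal E)\to1$. On $\mathcal E_t$ we have $l_t\le4L/t$, so the lower bound in (3) is at most $C\sqrt{L/t}\,\log^{3/2}n$. Hence $\varepsilon_t=\varepsilon_t^\circ$ for every $t$ on $\mathcal E$.

Define $V^\circ=V$ on $\mathcal E$. Off $\mathcal E$, generate $V^\circ$ from the table using fresh assignments and independent thinning with probabilities $\varepsilon_t^\circ$. By Theorem 1(a), the thinning indicators of $V^\circ$ are independent of the table. Its records $O_1,\dots,O_N$ are i.i.d. copies of $(X,W,Y)$, and their number $N$ is independent of their values. Since $\sum_t\varepsilon_t^\circ\le2k$, we have $N\ge n-3k$ with probability tending to one.

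Extend $(O_j)$ to an infinite i.i.d. sequence, and apply the pilot and tilting steps to that sequence. Let $I_j$ be the acceptance indicators, $J$ the index of the $M$th acceptance, and $D^\circ$ the first $M$ accepted records. Given the pilot and $\theta$, the list $D^\circ$ is i.i.d. with relative density proportional to $e^{\theta\tilde\psi}$. This density lies between $e^{-2a\log n}$ and $e^{2a\log n}$.

Each rejection has probability at most $2a\log n\le2k/n$. So with probability tending to one,
$$n-6k\le J\le n-3k\le N\le n,\tag{14}$$
and $D=D^\circ$. This proves (a).

**Step 1: the withheld units contribute little.** We show that
$$\sum_t(1-R_t)\psi_t=o_P(\sqrt n).\tag{15}$$
This needs an argument because the withheld assignments are dependent. By (2), $\psi_t=\nu(\tau_t-\tau)+S_te_t$, where $e_t=m_t-X_t\cdot\beta^*$ satisfies $E[e_tX_t]=0$. Comparison with $V^\circ$ shows that the terms $\tau_t-\tau$ contribute $O_P(\sqrt k)$. All units with $t\le t_0$ are withheld, and their terms $S_te_t$ contribute $O_P(\sqrt{t_0})$.

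For $t>t_0$, condition on the table and put $d_t=E[S_t\mid H_t]$. By (10), $d_t=E[(1-R_t)S_t\mid H_t]$. Given $H_t$, the later steps are independent of $(S_t,R_t)$. The variables $(1-R_t)S_t-d_t$ are therefore orthogonal, and their second moments are at most $C\varepsilon_t$. Restricting to $\mathcal E$ gives
$$\sum_{t>t_0}e_t\{(1-R_t)S_t-d_t\}=O_P(\sqrt k).$$

Still given the table, let $H_t^\circ=K_{t-1}+S_tX_t$ and $d_t^\circ=E[S_t\mid H_t^\circ]$. Then
$$E(d_t-d_t^\circ)^2=E[d_t(S_t-d_t^\circ)]+E[d_t^\circ(S_t-d_t)]\le C\omega.$$
Indeed, the first expectation vanishes if the bounded function defining $d_t$ is evaluated at $H_t^\circ$ instead of $H_t$, and $P(H_t\ne H_t^\circ)\le2\omega$. The second is handled symmetrically. Since $n\sqrt\omega\to0$, it remains to bound $\sum_{t>t_0}1_{\mathcal E_t}e_td_t^\circ$.

On $\mathcal E_t$, set $U=(\kappa G_{t-1})^{-1/2}K_{t-1}$ and $z=(\kappa G_{t-1})^{-1/2}X_t$. Given the table, $U$ is standard Gaussian, and
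$$\|z\|^2\le h_t^2:=4L/(\kappa t)\le1.$$
Let $\Lambda$ be the cumulant generating function of $\mu$. It has $\Lambda'(0)=0$, $\Lambda''(0)=1$, and bounded second and third derivatives. The two-point law satisfies $S^2=1+(ES^3)S$, so Bayes' rule gives
$$d_t^\circ=\Lambda'(y),\qquad y=z\cdot U+\|z\|^2\big(S_t-\tfrac12ES^3\big).$$
In particular, $E[1_{\mathcal E_t}(e_td_t^\circ)^2]\le Ch_t^2$.

Now let $B_t(U)$ be the expectation of $e_td_t^\circ$ over $(X_t,e_t,S_t)$, given all the data and curator variables of units $1,\dots,t-1$. The terms $1_{\mathcal E_t}(e_td_t^\circ-B_t)$ are martingale differences with total variance at most $C\sum_th_t^2=O(L\log^3n)=o(n)$.

Given $X_1,\dots,X_{t-1}$, the variable $B_t(U)$ has mean zero, because $d_t^\circ$ has mean zero given the table. Using $E[e_tX_t]=0$, we find
$$\nabla B_t(U)=(\kappa G_{t-1})^{-1/2}\,E_{X_t,e_t,S_t}\big[e_t\{\Lambda''(y)-1\}X_t\big].$$
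Bessel's inequality states that $\|\Sigma^{-1/2}E[fX]\|^2\le Ef^2$ for any square-integrable $f$. Combining it with the Gaussian Poincaré inequality gives
$$E[1_{\mathcal E_t}B_t^2]\le E[1_{\mathcal E_t}\|\nabla B_t\|^2]\le\frac C{\kappa t}\,E[1_{\mathcal E_t}e_t^2y^2]\le\frac{CL}{(\kappa t)^2}.$$
Thus $\sum_tE|1_{\mathcal E_t}B_t|=O(\sqrt L\log^3n)$, which is $o(\sqrt n)$ by (5). This proves (15).

**Step 2: reduction to the analyst's sample.** Condition on the pilot. Let $c_\theta$ and $\sigma_\theta^2$ be the mean and variance of $\tilde\psi$ under the tilted law, and put
$$T=M^{-1/2}\sum_{O\in D^\circ}\{\tilde\psi(O)-c_\theta\}.$$

The vector $\Sigma^{-1/2}X(S^2Y-X\cdot\beta^*)$ has mean zero and expected squared norm at most $CL$. Together with (13), this gives $\|\tilde\beta-\beta^*\|_\Sigma^2=O_P(L/k)=o_P(1)$. The fourth-moment bounds control the clipping, so $\|\tilde\psi-\psi-\nu\tau\|_{L^2}=o_P(1)$. The tilted density tends to one uniformly, and hence
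$$\sup_{|\theta|\le a}\big(|c_\theta-\nu\tau|+|\sigma_\theta^2-\sigma_*^2|\big)=o_P(1).\tag{16}$$

Given the pilot and $\theta$, the variables $\psi(O_j)-I_j\{\tilde\psi(O_j)-c_\theta\}$, $j>k$, are i.i.d. Their mean is exactly zero and their variance is $o_P(1)$. By Kolmogorov's maximal inequality and (14), their sum up to $J$ is $o_P(\sqrt n)$. The same inequality shows that the sums of $\psi(O_j)$ over $j\le k$ and over $J<j\le N$ are $O_P(\sqrt k)$. With (15), we obtain
$$n^{-1/2}\sum_{i=1}^n\psi_i=T+o_P(1).\tag{17}$$

**Step 3: the tilt hides $T$.** We integrate by parts as in the proof of the van Trees inequality [9], and then use a differential equation for the characteristic function, as in Stein's method [3, 10].

Let $\rho$ be the triangular density, and let $E'$ denote expectation given the pilot and $D^\circ$. The posterior density of $\theta$ vanishes at $\pm a$ and has logarithmic derivative $\rho'/\rho+\sqrt M\,T$. Also $\partial T/\partial\theta=-\sqrt M\sigma_\theta^2$. Therefore, for real $u$,
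$$E'\big[(\rho'/\rho+\sqrt M\,T-iu\sqrt M\sigma_\theta^2)\,e^{iuT}\big]=0.$$
It follows that $\chi(u)=E'e^{iuT}$ satisfies $|\chi'(u)+u\sigma_*^2\chi(u)|\le(1+|u|)\gamma_n$, where
$$\gamma_n=\sup_{|\theta|\le a}|\sigma_\theta^2-\sigma_*^2|+M^{-1/2}E'|\rho'/\rho|.$$
We have $E|\rho'/\rho|=2/a$ and $a\sqrt M\to\infty$, so $\gamma_n=o_P(1)$ by (16). Integrating the differential inequality gives, simultaneously for all $u$,
$$|\chi(u)-e^{-\sigma_*^2u^2/2}|\le(|u|+u^2)\gamma_n.\tag{18}$$

**Step 4: conclusion.** Put $b=\hat\beta-\beta^*$ and $s^2=\sigma_*^2+\|b\|_\Sigma^2$. By (8) and (17),
$$\nu\sqrt n(\hat\tau-\tau)=T-\tilde\Delta\cdot b/\sqrt n+o_P(1).$$
By (13), on an event of probability tending to one that depends only on the covariates, we have
$$\|\mathbf Xb\|_2^2=(1+o(1))\,n\|b\|_\Sigma^2,\qquad\|\mathbf Xb\|_\infty\le\sqrt{2L/n}\,\|\mathbf Xb\|_2,$$
uniformly in $b$.

Condition on the table, $V$, and all the independent randomness introduced after shielding. This fixes $T$, $b$ and $\mathcal A_n$, so Theorem 1(c) gives
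$$E\big[1_{\mathcal A_n}e^{iu(T-\tilde\Delta\cdot b/\sqrt n)/s}\big]=E\big[1_{\mathcal A_n}e^{iuT/s}e^{-u^2\|b\|_\Sigma^2/(2s^2)}\big]+o(1).$$
At a cost of $o(1)$, we may compute $b$ and $\mathcal A_n$ from $D^\circ$ instead of $D$. Now condition on the pilot, $D^\circ$ and the seed, and apply (18) at $u/s$, which is bounded. The right side becomes $P(\mathcal A_n)e^{-u^2/2}+o(1)$. This proves the conditional limit with $s^2$ in place of $\hat v$.

Finally, the vector $(\psi/\sigma_*,\ S\Sigma^{-1/2}X)$ has mean zero and identity covariance, because $E[\psi SX]=E[eX]=0$. Its sample covariance tends to the identity in operator norm. To see this, use (13) for the covariate block and Chebyshev's inequality for the first diagonal entry; the off-diagonal block and the sample mean have expected squared norm $O(L/n)$. Since $\hat v$ is the sample variance of $\psi-SX\cdot b$, we get $\hat v/s^2\to_p1$ uniformly in $b$. ∎

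### A.4 Proof of Theorem 4

For sufficiency in (a), we may assume that $p=\dim E_n\ge1$. Run shielding in random order on the rows of a basis matrix of $E_n$, with $\delta=\delta_0$ and $\omega=\min\{\delta_0,p/n\}$. Let $\Pi$ be the projection onto $E_n$, and set $\Theta(f)=Z\cdot\Pi f$. By Theorem 1, the bias is zero and $o(n)$ units are withheld in expectation. By (8), uniformly over $\mathcal F_n$,
$$E(\Theta(f)-S\cdot f)^2\le2\omega n+2\|f-\Pi f\|_2^2=o(n).$$

For the remaining claims, take any $\eta$-safe protocol and let $\bar S=E[S\mid V]$. Fix $f\in\mathcal F$. Consider the analyst who returns $f$ if $\bar S\cdot f>0$, and $0$ otherwise. Since $E\bar S=0$, the two conditions in (6) give
$$\tfrac12E|\bar S\cdot f|=E[S\cdot\hat f]\le3\eta\sqrt n.$$
Also $E(\bar S\cdot f)^4\le E(S\cdot f)^4\le Cn^2$. By Hölder's inequality,
$$E(\bar S\cdot f)^2\le\big(E|\bar S\cdot f|\big)^{2/3}\big(E(\bar S\cdot f)^4\big)^{1/3}\le C\eta^{2/3}n.\tag{19}$$
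Let $w_i$ be the probability that unit $i$ is withheld. When it is released, $\bar S_i=S_i$.

*Necessity in (a).* The matrix $Q=E\operatorname{Var}[S\mid V]=I-E[\bar S\bar S^\top]$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le C\sum_iw_i$. Let $E_n$ be spanned by its eigenvectors with eigenvalue above $1/2$. Then $\dim E_n\le2\operatorname{tr}Q=o(n)$. By (19), every $f\in\mathcal F_n$ satisfies
$$\operatorname{dist}(f,E_n)^2\le2f^\top(I-Q)f\le C\eta^{2/3}n=o(n).$$

*Part (b).* Let $\Pi$ be the projection onto the subspace. Applying (19) to an orthogonal basis gives $E\|\Pi\bar S\|_2^2\le p/2$ when $\eta_0$ is small. Hence
$$\frac p2\le E\|\Pi S\|_2^2-E\|\Pi\bar S\|_2^2=E[(S-\bar S)\cdot\Pi S]\le C\sum_iE\big[1\{i\text{ withheld}\}\,|(\Pi S)_i|\big].$$
By Hoeffding's inequality, $(\Pi S)_i$ is sub-Gaussian with variance proxy $C\Pi_{ii}$. The $i$th term is therefore at most $C\sqrt{\Pi_{ii}}\,w_i\sqrt{\log(e/w_i)}$. The function $w\sqrt{\log(e/w)}$ is concave on $[0,1]$, so the average $\bar w$ of the $w_i$ satisfies
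$$\bar w\sqrt{\log(e/\bar w)}\ge C^{-1}\sqrt{p/(\Gamma n)}.$$
The left side is at most $C\sqrt{\bar w}$. Thus $\bar w\ge p/(C\Gamma n)$, and $\log(e/\bar w)$ is at most a constant, depending on $\pi$ and $\Gamma$, times $\log(en/p)$. Substituting this into the display proves (b).

*Part (c).* Averaging (19) over $f_1,\dots,f_q$ gives $\gamma E\|\bar S\|_2^2\le C\eta^{2/3}n$. Each released unit contributes $S_i^2\ge1/C$ to $\|\bar S\|_2^2$. ∎
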